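\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,url}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alx}{\mathcal{X}}
\newcommand{\ck}{C_{\mathrm{id}}^{\kappa}}
\newcommand{\cs}{C_{\mathrm{id}}^{\mathrm{sim}}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title{Many Identification Queries, One Measurement: Rate Trade-offs for Quantum Channels and the Quantum Adder Multiple Access Channel}
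\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study message identification when one measurement of the output of $n$ channel uses has to answer any given $2^{\kappa n}$ queries, each with small error. For every finite dimensional memoryless quantum channel from $A$ to $B$, with entanglement-assisted capacity $C_E$, we show that the resulting capacity is at most $\max\{\log|A|,C_E-\kappa\}$, that it equals $C_E-\kappa$ whenever this exceeds $\log|A|$, and that it equals L\"ober's simultaneous capacity once $\kappa>\log|B|$. For noiseless and dephasing channels this covers every $\kappa$; a noiseless qubit has capacity $\max\{1,2-\kappa\}$. We also find, for every $\kappa$, the capacity region of the $d$-dimensional adder channel with one quantum and one classical sender. It is not convex for $0<\kappa<\log d$, and it equals the transmission region for $\kappa\geq\log d$.
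\end{abstract}

\section{Introduction}

A receiver who performs identification has a particular message in mind and only asks whether that message was sent. Ahlswede and Dueck \cite{AD} found that the number of messages can then grow doubly exponentially with the blocklength. A classical output can be consulted for as many such queries as one likes. A quantum output cannot, since answering one query may disturb it. L\"ober \cite{Loeber} therefore introduced simultaneous codes, for which a single measurement answers all queries, and Boche and Diadamo \cite{BD} carried this notion to the multiple access channel with classical senders.

For a single classical sender the restriction costs nothing, by the strong converse of Ahlswede and Winter \cite{AW}. For a quantum sender it is costly. Winter \cite{Winter} showed that a noiseless qubit has identification capacity $2$, while Atif, Pradhan and Winter \cite{APW} showed that its simultaneous capacity is $1$. Hayden and Winter \cite{HW} achieved the entanglement-assisted transmission capacity $C_E$ over channels with little noise, and Singh \cite{Singh2} recently proved that $C_E$ is a strong converse bound for every channel. Further converses are given in \cite{YBD,Singh1}. These works concern either one query or all of the doubly exponentially many queries. They do not tell us how many queries an output can serve before the quantum advantage is lost.

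Here we ask that any $2^{\kappa n}$ queries can be answered together. We show that at rates above the logarithm of the input dimension the trade-off is the same for every channel: the capacity is $C_E-\kappa$. We also show that for $\kappa$ above the logarithm of the output dimension, the requirement is as restrictive as full simultaneity. For a multiple access channel with one quantum and one classical sender we prove an outer bound, and show that the adder channel attains it for every $\kappa$. Time sharing fails for this memoryless channel, as its region is in general not convex. For general noisy channels and intermediate $\kappa$ we obtain only bounds, and we do not decide whether L\"ober's capacity always equals the transmission capacity.

We begin with the channels and the known results that we use. In the following section we define the codes and state the two main theorems.

The achievability proof uses random subspaces as in \cite{Winter,HW}. Measuring the queries one after another, with a bound on pairwise overlaps, would lose $2\kappa$ in rate. We lose only $\kappa$ by orthogonalizing the queries in a random order supplied by the minimax theorem.

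For the converse, we reveal a small part of the message until no fixed measurement can learn anything about the rest. A sampling argument then shows that many queries can be answered together only if the outputs are far apart, which limits their number. The use of Gaussian matrix series to count outputs follows Singh \cite{Singh1}, the treatment of the classical sender follows Han and Verd\'u \cite{HV}, and the conditioning argument is of the type used by Brand\~ao and Harrow \cite{BH}.

\section{Review of Message Transmission}

Hilbert spaces are finite dimensional, $|A|$ is the dimension of $A$, and alphabets and POVMs are finite. We write $\log$ for the binary logarithm. A channel $W$ from $A$ to $B$ is a completely positive and trace preserving map, $W^*$ is its adjoint, and $W^c$ is a complementary channel. With $S$ the von Neumann entropy in bits, let
\[
I_c(\sigma)\coloneqq S(W(\sigma))-S(W^c(\sigma)),\qquad C_E(W)\coloneqq\max_\sigma\, [S(\sigma)+I_c(\sigma)].
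\]
The unassisted transmission capacity is denoted by $C(W)$. For typical subspaces, gentle measurement, and the inequalities of Fano and Pinsker we refer to \cite{Wilde}.

\begin{definition}[CQQ channel]
A CQQ channel $W$ is a family $(W_x)_{x\in\alx}$ of channels from $A$ to $B$. The first sender supplies the state on $A$ and the second sender supplies the letter $x$. The senders share neither randomness nor entanglement.
\end{definition}

\begin{definition}[Adder channel]
For $d\geq2$ let $A=B=\mathbb{C}^d$, $\alx=\mathbb{Z}_d$ and $X|y\rangle=|y+1\rangle$. The adder channel is given by $W_x(\rho)=X^x\rho X^{-x}$.
\end{definition}

The transmission region of the adder channel is $\{R_1+R_2\leq\log d\}$. It is achieved with basis states, and it cannot be exceeded by the Holevo bound.

\begin{notation}
The blocklength is $n$. We put $\Lambda\coloneqq W^{\otimes n}$ for one sender, and $\Lambda_x\coloneqq W_{x_1}\otimes\dots\otimes W_{x_n}$ with $x\in\alx^n$ for two. Further, $D\coloneqq|B|^n$, $\ell\coloneqq\ln(2D)$ and $a\coloneqq\ln(2|A|^n)$. Both $\ell$ and $a$ are $O(n)$.
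\end{notation}

\begin{lemma}[Domination]\label{qrst}
Let $\epsilon,\delta>0$ and $c\coloneqq 2\cdot2^{n(C_E(W)+\delta)}$. For large $n$ there are a channel $\Lambda'$ and a positive definite state $\tau$ such that $\|\Lambda'(\rho)-\Lambda(\rho)\|_1\leq\epsilon$ for all states $\rho$, and $\rho\mapsto c\tr(\rho)\tau-\Lambda'(\rho)$ is completely positive.
\end{lemma}

\begin{proof}
By the quantum reverse Shannon theorem \cite{BDHSW,BCR}, some $\Lambda'$ within $\epsilon$ of $\Lambda$ can be implemented with shared entanglement and one of at most $c/2$ classical messages. If the receiver guesses this message uniformly, the output is a fixed state $\tau_0$. The guess is right with probability at least $2/c$, independently of the input, so $(c/2)\tr(\cdot)\tau_0-\Lambda'$ is completely positive. Take $\tau=(\tau_0+\one/D)/2$.
\end{proof}

\begin{lemma}[Matrix series, {\cite[Theorems 4.1.1 and 6.1.1]{Tropp}}]\label{tropp}
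Consider Hermitian operators in dimension $m$.
\begin{enumerate}
\item If $\sum_\alp H_\alpha^2\leq\Gamma\one$ and the $g_\alpha$ are independent standard Gaussians, then $\E\lambda_{\max}(\sum_\alpha g_\alpha H_\alpha)\leq\sqrt{2\Gamma\ln m}$.
\item If the $Y_b$ are independent and centered, $\|Y_b\|\leq L$ and $\sum_b\E Y_b^2\leq v\one$, then $\E\|\sum_bY_b\|\leq\sqrt{2v\ln(2m)}+\frac L3\ln(2m)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Datta and Renner \cite{DR}]\label{dr}
For a state $\omega$ and an operator $\theta>0$ there is $0\leq\tilde\omega\leq\theta$ with $\tr\tilde\omega\leq1$ and $\|\omega-\tilde\omega\|_1\leq\sqrt{8\tr(\omega-\theta)_+}$.
\end{lemma}

\begin{lemma}[Set systems \cite{AD,Loeber}]\label{sets}
For each $\epsilon>0$ there is $\alpha>0$ such that a set of large size $M$ has at least $2^{\lfloor\alpha M\rfloor}/M$ subsets of size $\lfloor\alpha M\rfloor$, any two of which share at most $\epsilon\lfloor\alpha M\rfloor$ elements.
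\end{lemma}

\section{Message Identification}

For one sender, an encoder assigns a state $\rho_i$ on $A^{\otimes n}$ to each $i\in[N]$. The message set is $\mathcal{M}=[N]$ and the outputs are $\omega_i=\Lambda(\rho_i)$. For a CQQ channel, an encoder consists of states $\rho_i$, $i\in[N_1]$, and distributions $p_j$ on $\alx^n$, $j\in[N_2]$. Then $\mathcal{M}=[N_1]\times[N_2]$ and $\omega_{ij}=\sum_xp_j(x)\Lambda_x(\rho_i)$.

\begin{definition}[$k$-simultaneous ID-code]\label{code}
An encoder is a $k$-simultaneous ID-code with errors $(\lambda_1,\lambda_2)$ if for every set $F\subseteq\mathcal{M}$ of at most $k$ queries there is a POVM $(E_z)_{z\in\{0,1\}^F}$ whose marginals $I_q\coloneqq\sum_{z:z_q=1}E_z$ satisfy
\[
\tr(I_q\omega_q)\geq1-\lambda_1,\qquad \tr(I_q\omega_{q'})\leq\lambda_2
\]
for all $q\in F$ and all $q'\in\mathcal{M}\setminus\{q\}$.
\end{definition}

\begin{remark}
The case $k=1$ is unrestricted identification, and $k=|\mathcal{M}|$ is L\"ober's simultaneous identification. The simultaneous codes of \cite{BD} are $k$-simultaneous for all $k$. The definition is also met if any $k$ out of a fixed family of identifiers are jointly measurable, or if $k$ receivers can answer their queries by passing the output along a chain. Our converses therefore apply to these models. The task differs from Ahlswede's $K$-identification \cite{Ahl}, where the receiver asks the single question whether the message lies in $F$.
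\end{remark}

\begin{definition}[Achievable rates]
Let $\kappa\geq0$. A rate $R>0$ is $(\kappa,\lambda_1,\lambda_2)$-achievable if for every $\delta>0$ and all large $n$ there is a $\lceil2^{\kappa n}\rceil$-simultaneous ID-code with these errors and $\frac1n\log\log N\geq R-\delta$. It is $\kappa$-achievable if this holds for all $\lambda_1,\lambda_2>0$. The capacity $\ck(W)$ is the supremum of these rates, or zero if there are none. L\"ober's capacity $\cs(W)$ is defined in the same way with $k=|\mathcal{M}|$. For a CQQ channel we treat pairs $R_1,R_2>0$ likewise, and $\ck(W)$ is the closure of the set of $\kappa$-achievable pairs.
\end{definition}

\begin{theorem}\label{main1}
Let $W$ be a channel from $A$ to $B$ and let $\kappa\geq0$.
\begin{enumerate}
\item[(a)] If $R$ is $(\kappa,\lambda_1,\lambda_2)$-achievable and $\lambda_1+\lambda_2<1$, then
\[
R\leq\max\bigl\{\log\min(|A|,|B|),\ C_E(W)-\kappa\bigr\}.
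\]
\item[(b)] If $C_E(W)-\kappa>\log|A|$, then $\ck(W)=C_E(W)-\kappa$.
\item[(c)] If $\kappa>\log|B|$, then $\ck(W)=\cs(W)$.
\end{enumerate}
\end{theorem}

For $\kappa=0$, parts (a) and (b) follow from \cite{Singh2,HW}.

\begin{corollary}\label{cor}
If $C(W)=\log|A|$, then for every $\kappa\geq0$,
\[
\ck(W)=\max\{\log|A|,\ C_E(W)-\kappa\}.
\]
This applies to every dephasing channel, meaning a channel that fixes each state of some orthonormal basis. For the noiseless qudit it gives $\max\{\log d,\ 2\log d-\kappa\}$.
\end{corollary}

\begin{theorem}\label{main2}
For $\kappa\geq0$ let $\mathcal{R}_\kappa(d)$ be the set of nonnegative pairs in
\[
\{R_1+R_2\leq\log d\}\ \cup\ \{R_2\leq\log d-\kappa,\ \ R_1+R_2\leq2\log d-\kappa\}.
\]
\begin{enumerate}
\item[(a)] For any CQQ channel, every $(\kappa,\lambda_1,\lambda_2)$-achievable pair with $\lambda_1+2\lambda_2<1$ lies in $\mathcal{R}_\kappa(|B|)$.
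\item[(b)] For the adder channel, $\ck(W)=\mathcal{R}_\kappa(d)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $0<\kappa<\log d$ the region contains $(0,\log d)$ and $(\log d,\log d-\kappa)$, but not their midpoint. For $\kappa\geq\log d$ it is the transmission region. Thus the equality of the simultaneous identification and transmission regions, proved in \cite{BD} for classical senders, also holds for the adder channel.
\end{remark}

\section{Proof of Achievability}

Throughout, $k=\lceil2^{\kappa n}\rceil$. Given projectors $\Pi_1,\dots,\Pi_N$ and a sequence $i_1,\dots,i_m$ of distinct messages, we write $P_b$ for the projector onto the sum of the ranges of $\Pi_{i_1},\dots,\Pi_{i_b}$, with $P_0=0$.

\begin{lemma}[Ordering lemma]\label{order}
Let $\omega_1,\dots,\omega_N$ be states and let $Q,\Pi_1,\dots,\Pi_N$ be projectors. Assume that
\begin{enumerate}
\item[(i)] $\Pi_i\leq L\,Q\omega_iQ$ and $\tr(\Pi_i\omega_i)\geq1-\epsilon$ for all $i$;
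\item[(ii)] there are Hermitian $\hat\omega_i$ with $\|\omega_i-\hat\omega_i\|_1\leq\epsilon$ and $\tr\hat\omega_i^2\leq\beta$;
\item[(iii)] $\sum_{b=1}^m\tr(P_{b-1}\omega_{i_b})\leq\eta m$ for every sequence of $m\leq k+1$ distinct messages.
\end{enumerate}
Then the $\omega_i$ are the outputs of a $k$-simultaneous ID-code with errors $\lambda_1=\epsilon+\eta$ and $\lambda_2=2\epsilon+2\eta+\sqrt{2L\beta\eta}$. The receiver uses a randomly chosen projective measurement that accepts at most one query.
\end{lemma}

\begin{proof}
Fix $F$. For an ordering $i_1,i_2,\dots$ of $F$, put $e(i_b)\coloneqq\tr(P_{b-1}\omega_{i_b})$. Given any distribution $w$ on $F$, order $F$ by decreasing weight. Assumption (iii), applied to all initial segments, and summation by parts give $\sum_iw(i)e(i)\leq\eta$. By the minimax theorem there is a random ordering with $\E e(i)\leq\eta$ for every $i\in F$.

The receiver draws this ordering and measures the orthogonal projectors $E_b\coloneqq P_b-P_{b-1}$ together with their complement. Outcome $b$ accepts $i_b$ only, and the complement accepts nothing. Since $P_b\geq\Pi_{i_b}$, we have $\tr(E_b\omega_{i_b})\geq1-\epsilon-e(i_b)$. This gives $\lambda_1$.

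For the second error, note that $\rk E_b\leq\rk\Pi_{i_b}$, and that $P_{b-1}\leq Q$ by (i). Hence
\[
\|E_b-\Pi_{i_b}\|_2^2\leq2\tr\Pi_{i_b}-2\tr(E_b\Pi_{i_b})=2\tr(P_{b-1}\Pi_{i_b})\leq2Le(i_b).
\]
For any message $i\neq i_b$, assumption (iii) for the sequence $(i_b,i)$ gives $\tr(\Pi_{i_b}\omega_i)\leq2\eta$. By (ii) and the Cauchy--Schwarz inequality,
\[
\tr(E_b\omega_i)\leq\epsilon+\tr(\Pi_{i_b}\hat\omega_i)+\sqrt{2L\beta e(i_b)}\leq2\epsilon+2\eta+\sqrt{2L\beta e(i_b)}.
\]
Averaging over the ordering gives $\lambda_2$.
\end{proof}

\begin{lemma}\label{union}
Let $(\omega_i,\Pi_i)_{i\leq N}$ be independent random pairs with $\Pi_i\leq Q$ and $\rk\Pi_i\leq L$. Let $\theta>0$, and assume $\E e^{\theta\tr(P\omega_i)}\leq e^{\theta\eta/2}$ for every fixed projector $P\leq Q$ of rank at most $kL$. If $\ln N\leq\theta\eta/2-2$, then (iii) fails with probability less than $1/6$.
\end{lemma}

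\begin{proof}
In a fixed sequence, $P_{b-1}$ has rank at most $kL$ and depends only on earlier pairs. By successive conditioning and Markov's inequality, the sequence violates (iii) with probability at most $e^{-\theta\eta m/2}$. There are at most $N^m$ sequences of length $m$, and $\sum_{m\geq1}e^{-2m}<1/6$.
\end{proof}

The next comparison is standard, see \cite{HLW}.

\begin{lemma}[Random projectors]\label{haar}
Let $Z$ be a uniformly random projector of rank $r$ on $\mathbb{C}^t$. Let $G$ be a $t\times r$ matrix of independent centered complex Gaussians of variance $1/t$. Then $\E f(Z)\leq\E f(GG^\dagger)$ for convex $f$. In particular, for $0\leq Y\leq\one$,
\[
\E\exp\bigl(\tfrac t2\tr(YZ)\bigr)\leq\exp(r\tr Y).
\]
\end{lemma}

\begin{proof}
Let $Z$ project onto the range of $G$. Unitary invariance gives $\E[GG^\dagger|Z]=Z$, so Jensen's inequality applies. If $Y$ has eigenvalues $y_s$, the Gaussian expectation in the second claim is $\prod_s(1-y_s/2)^{-r}\leq\prod_se^{ry_s}$.
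\end{proof}

\begin{theorem}\label{ach1}
If $I_c(\sigma)>\kappa$ for a state $\sigma$, then $\ck(W)\geq S(\sigma)+I_c(\sigma)-\kappa$.
\end{theorem}

\begin{proof}
Write $S_B=S(W(\sigma))$ and $S_E=S(W^c(\sigma))$, and fix $0<\delta<(I_c(\sigma)-\kappa)/14$. Choose types converging to the spectrum of $\sigma$ and supported on its support. The corresponding type subspace of $A^{\otimes n}$ has dimension $t=2^{nS(\sigma)+o(n)}$, and its maximally mixed state satisfies $\pi\leq2^{o(n)}\sigma^{\otimes n}$. Let $Q$ and $Q_E$ be the $\delta$-typical projectors of $W(\sigma)^{\otimes n}$ and $W^c(\sigma)^{\otimes n}$. They fail with exponentially small probability on the input $\sigma^{\otimes n}$, and hence also on $\pi$. Put
\[
r=\lfloor2^{n(I_c(\sigma)-\kappa-9\delta)}\rfloor,\quad L=r2^{n(S_E+2\delta)},\quad\beta=2^{-n(S_E-2\delta)}/r,\quad\eta=2^{-5\delta n}.
\]
Since $I_c(\sigma)\leq S(\sigma)$, we have $r\leq t$ for large $n$. Let $\rho_i=Z_i/r$, with $Z_i$ independent random projectors of rank $r$ in the type subspace. With $U$ the Stinespring isometry of $\Lambda$, let $\tilde U=(Q\otimes Q_E)U$ and $\hat\omega_i=\tr_E(\tilde U\rho_i\tilde U^\dagger)$. Let $\Pi_i$ project onto the eigenvalues of $Q\omega_iQ$ that are at least $1/L$. Then $\Pi_i\leq LQ\omega_iQ$ and $\rk\Pi_i\leq L$.

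We first check (i) and (ii). Since $\E\rho_i=\pi$, we have $\E\tr\hat\omega_i\to1$, and gentle measurement gives $\E\|\omega_i-\hat\omega_i\|_1\to0$. The operator $\hat\omega_i$ has rank at most $2^{-\delta n}L$ and satisfies $\hat\omega_i\leq Q\omega_iQ\leq\Pi_i\omega_i\Pi_i+\one/L$. Taking the trace over its support gives $\tr(\Pi_i\omega_i)\geq\tr\hat\omega_i-2^{-\delta n}$.

Let $\hat\pi_B,\hat\pi_E$ be the marginals of $\tilde U\pi\tilde U^\dagger$. Their norms are at most $2^{-n(S_B-\delta)+o(n)}$ and $2^{-n(S_E-\delta)+o(n)}$. By Lemma \ref{haar} and the Gaussian fourth moment formula,
\[
\E\tr\hat\omega_i^2\leq\tr\hat\pi_B^2+\tfrac1r\tr\hat\pi_E^2=o(\beta),
\]
where we used $r\leq2^{n(S_B-S_E)}$. So for some $\epsilon=o(1)$ each codeword satisfies (i) and (ii) with probability $1-o(1)$.

For (iii), let $P\leq Q$ have rank at most $kL$. For large $n$,
\[
\tr(P\Lambda(\pi))\leq kL\,2^{-n(S_B-\delta)+o(n)}\leq2^{-6\delta n+o(n)}\leq\eta/4.
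\]
Apply Lemma \ref{haar} to the compression of $\Lambda^*(P)$ to the type subspace. This gives the assumption of Lemma \ref{union} with $\theta=rt/2$.

With $N=\lfloor e^{\theta\eta/2-2}\rfloor$ there is thus a realization in which (iii) holds and at least half of the codewords satisfy (i) and (ii). We keep these codewords. As $L\beta\eta=2^{-\delta n}$, both errors in Lemma \ref{order} vanish. The rate tends to $S(\sigma)+I_c(\sigma)-\kappa-14\delta$, and $\delta$ can be arbitrarily small.
\end{proof}

\begin{theorem}\label{ach2}
For the adder channel, $\mathcal{R}_\kappa(d)\subseteq\ck(W)$.
\end{theorem}

\begin{proof}
If the first sender uses basis states, the triangle $R_1+R_2\leq\log d$ is achieved by the simultaneous codes of \cite{BD}. It remains to achieve $R_1=2\log d-\kappa-R_2$ for $0<R_2<\log d-\kappa$.

The second sender shifts only the first $m=\lceil nR_2/\log d\rceil$ qudits. Put $M=d^m$, $t=D/M$, $\eta=1/n$ and $r=\lfloor\eta t/(4k)\rfloor$. On these qudits we use the Fourier basis $(|y\rangle)$, in which the shifts $X^x$, $x\in\mathbb{Z}_d^m$, act by the $M$ distinct characters. Choose independent uniformly random isometries $V_{iy}:\mathbb{C}^r\to\mathbb{C}^t$, and define
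\[
V_i\coloneqq\frac1{\sqrt M}\sum_y|y\rangle\otimes V_{iy},\qquad\rho_i\coloneqq\frac1rV_iV_i^\dagger,\qquad\Pi_{ix}\coloneqq X^xV_iV_i^\dagger X^{-x}.
\]
We have $V_i^\dagger X^xV_i=0$ for $x\neq0$. So for fixed $i$ the projectors $\Pi_{ix}$ are orthogonal, with sum $\Pi_i=\sum_y\kb yy\otimes V_{iy}V_{iy}^\dagger$. A uniformly random shift produces the output $\omega_i=\Pi_i/(Mr)$.

These states satisfy (i) and (ii) with $Q=\one$, $\epsilon=0$ and $L=1/\beta=Mr$. Let $\theta=rD/2$ and $\rk P\leq kL$. Lemma \ref{haar}, applied to each diagonal block of $P$, gives
\[
\E e^{\theta\tr(P\omega_i)}\leq e^{r\tr P}\leq e^{\theta\eta/2}.
\]
By Lemmas \ref{union} and \ref{order}, some realization of the $\omega_i$ is $k$-simultaneous with vanishing errors and $N_1=\lfloor e^{\theta\eta/2-2}\rfloor$. Its rate tends to $2\log d-\kappa-R_2$.

Now fix $\epsilon'>0$, take subsets $\mathcal{A}_j\subseteq\mathbb{Z}_d^m$ from Lemma \ref{sets} with parameter $\epsilon'$, and let $p_j$ be uniform on $\mathcal{A}_j$. The second rate tends to $R_2$, and $\omega_{ij}\leq(2/\alpha)\omega_i$ for large $n$. Given at most $k$ queries, the receiver applies the measurement of Lemma \ref{order} to their first components. If $i'$ is accepted, the receiver measures $(\Pi_{i'x})_x$ and accepts those queries $(i',j')$ with $x\in\mathcal{A}_{j'}$.

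Suppose $(i,j)$ is sent. The errors of the first measurement grow by at most the constant factor $2/\alpha$. A query with $i'\neq i$ is therefore accepted with probability $o(1)$. If $i$ is among the first components, it is accepted with probability $1-o(1)$. By gentle measurement the law of $x$ is then within $o(1)$ of $p_j$. So the query $(i,j)$ is accepted with probability $1-o(1)$, and a query $(i,j')$ with $j'\neq j$ with probability at most $\epsilon'+o(1)$.
\end{proof}

\section{Proof of Converse}

\begin{notation}
Fix a $k$-simultaneous ID-code. Let $\nu$ be a distribution of the messages, which for two senders is a product $\nu_1\times\nu_2$. A dot in place of an index denotes its average under $\nu$. We put
\begin{align*}
&\text{one sender:}&&\Delta\coloneqq\omega_i-\omega_\cdot,&&\gamma\coloneqq1-\lambda_1-\lambda_2,\\
&\text{two senders:}&&\Delta\coloneqq\omega_{ij}-\omega_{i\cdot}-\omega_{\cdot j}+\omega_{\cdot\cdot},&&\gamma\coloneqq1-\lambda_1-2\lambda_2.
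\end{align*}
Let $\col(\nu)$ be $\sum_i\nu(i)^2$ in the first case and $\sum_i\nu_1(i)^2+\sum_j\nu_2(j)^2$ in the second. For a POVM $E=(E_z)$ define
\[
\|\Delta\|_E\coloneqq\sum_z|\tr(E_z\Delta)|,\qquad\acc(\nu)\coloneqq\sup_E\ \E_\nu\|\Delta\|_E.
\]
\end{notation}

The first lemma says that a measurement adapted to $k$ random queries is no better than a fixed measurement, unless the outputs are very far apart.

\begin{lemma}[Sampling lemma]\label{sampling}
Let $\tau$ be a positive definite state. Let $\tilde\Delta$ be a Hermitian operator depending on the messages, with $\E_\nu\tr(\tilde\Delta\tau^{-1}\tilde\Delta)\leq V$. Then
\[
2\gamma\leq2\col(\nu)+\acc(\nu)+2\E_\nu\|\Delta-\tilde\Delta\|_1+9\sqrt{V\ell/k}.
\]
\end{lemma}

\begin{proof}
Draw queries $q_1,\dots,q_k$ independently from $\nu$, and let a subscript $b$ denote the value at $q_b$. Let $E$ be the POVM of Definition \ref{code} for these queries. For one sender, $\tr(I_{q_b}\Delta_b)\geq\gamma-\nu(q_b)$. For two senders and $q_b=(i,j)$, each of the two subtracted terms of $\Delta_b$ is bounded in the same way, so $\tr(I_{q_b}\Delta_b)\geq\gamma-\nu_1(i)-\nu_2(j)$. Since $\tr\Delta_b=0$, we have $\|\Delta_b\|_E\geq2\tr(I_{q_b}\Delta_b)$. Therefore
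\begin{equation}\label{emp}
2\gamma-2\col(\nu)\leq\E\sup_E\frac1k\sum_b\|\Delta_b\|_E.
\end{equation}

We may assume $V>0$. Let $H=\tau^{-1/2}\tilde\Delta\tau^{-1/2}$, so that $\E\tr(\tau H^2)\leq V$. Obtain $H'$ from $H$ by setting to zero the eigenvalues of modulus above $L\coloneqq\sqrt{Vk/\ell}$, and put $\Delta'=\tau^{1/2}H'\tau^{1/2}$. Then
\begin{equation}\label{trunc}
\E\|\tilde\Delta-\Delta'\|_1\leq\E\tr(\tau|H-H'|)\leq V/L.
\end{equation}
Put $G=\one+\E H^2/V$ and $Y=G^{-1/2}H'G^{-1/2}$. As $G\geq\one$, we have $\|Y\|\leq L$ and $\E Y^2\leq G^{-1/2}(\E H^2)G^{-1/2}\leq V\one$.

Refining a POVM does not decrease $\|\cdot\|_E$, so it suffices to consider $E_z=\kb{e_z}{e_z}$. The vectors $u_z=G^{1/2}\tau^{1/2}e_z$ satisfy $\tr(E_z\Delta')=\langle u_z|Y|u_z\rangle$ and $\sum_z\|u_z\|^2=\tr(\tau G)\leq2$. Thus for every such $E$,
\[
\frac1k\sum_b\|\Delta'_b\|_E\leq\E_\nu\|\Delta'\|_E+2\Xi,\qquad\Xi\coloneqq\sup_{\|u\|\leq1}\Bigl(\frac1k\sum_b|\langle u|Y_b|u\rangle|-\E_\nu|\langle u|Y|u\rangle|\Bigr).
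\]
Let $s_b$ be independent uniform signs. Symmetrization, the contraction principle for the $1$-Lipschitz function $|\cdot|$ \cite[Section 4.2]{LT}, and Lemma \ref{tropp} give
\[
\E\Xi\leq\frac2k\E\sup_{\|u\|\leq1}\sum_bs_b|\langle u|Y_b|u\rangle|\leq\frac2k\E\Bigl\|\sum_bs_bY_b\Bigr\|\leq2\sqrt{2V\ell/k}+\frac{2L\ell}{3k}.
\]
We pass from $\Delta'$ back to $\Delta$ in both the sample mean and the expectation, using \eqref{trunc}. The right side of \eqref{emp} is then at most $\acc(\nu)+2\E\|\Delta-\tilde\Delta\|_1+(2+4\sqrt2+4/3)\sqrt{V\ell/k}$, and the constant is less than $9$.
\end{proof}

\begin{definition}[History]
Let the messages be independent and uniform. An observation is a random variable generated from one of the messages by a classical channel, which may depend on earlier observations. Its cost is its mutual information with that message, in nats, given the earlier observations. A history $h$ is a finite sequence of observations. Given $h$, we form $\Delta$, $\col$ and $\acc$ with the posterior distribution $\nu^h$.
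\end{definition}

We use three properties of histories. First, for two senders $\nu^h$ is again a product, and
\begin{equation}\label{bilinear}
\Delta=\sum_x\bigl(p_j(x)-p_\cdot(x)\bigr)\Lambda_x(\rho_i-\rho_\cdot).
\end{equation}
Second, let $\Phi$ be a fixed linear map into a Euclidean space. Neither $\E|\Phi(\rho_i-\rho_\cdot)|^2$ nor $\E|\Phi(\Delta)|^2$ increases when the history is extended. Indeed, with the other message held fixed, an observation can only reduce the mean conditional variance. Third, if the total cost for each sender is $o(\ln N)$, where $N\to\infty$ is that sender's number of messages, then
\begin{equation}\label{fano}
\E\col(\nu^h)\to0.
\end{equation}
This is Fano's inequality for a guess drawn from the posterior.

The next lemma is a form of Sudakov's inequality. Its proof uses Gaussian observations as in \cite{EM}.

\begin{lemma}[Observing the quantum sender]\label{gauss}
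Let $H_1,\dots,H_m$ be Hermitian operators on $A^{\otimes n}$ with $\sum_\alpha H_\alpha^2\leq\Gamma\one$, and let $K>0$. For any distribution of $i$ there is an observation $y$ of cost at most $K$ with
\[
\E\sum_\alpha\bigl(\tr H_\alpha(\rho_i-\E[\rho_i|y])\bigr)^2\leq2a\Gamma/K.
\]
\end{lemma}

\begin{proof}
Let $v=(\tr H_\alpha\rho_i)_\alpha$ and $y=\sqrt s\,v+g$, with $g$ an independent standard Gaussian vector. Put $\hat v(y)=\E[v|y]$ and $e(s)=\E|v-\hat v|^2$. By Bayes' formula the Jacobian of $\hat v$ is $\sqrt s\operatorname{Cov}(v|y)$. Gaussian integration by parts and Lemma \ref{tropp} give
\[
\sqrt s\,e(s)=\E\langle g,\hat v\rangle=\E\tr\Bigl(\E[\rho_i|y]\sum_\alpha g_\alpha H_\alpha\Bigr)\leq w\coloneqq\sqrt{2a\Gamma}.
\]
By the identity of Guo, Shamai and Verd\'u \cite{GSV}, $I(i;y)=\frac12\int_0^se(s')\,ds'\leq w\sqrt s$. The choice $\sqrt s=K/w$ gives both claims.
\end{proof}

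\begin{lemma}[Observing both senders]\label{both}
Consider a CQQ channel and a product distribution of the messages. Let $\Phi(\omega)=(\tr G_\alpha\omega)_\alpha$, with $G_\alpha$ Hermitian and $\sum_\alpha G_\alpha^2\leq\Gamma\one$. For positive integers $K_1,K_2$ there are observations of $i$ and $j$, of costs at most $K_1$ and $K_2n\ln|\alx|$, after which
\[
\E|\Phi(\Delta)|^2\leq\frac1{K_2}\min\Bigl\{\frac{2a\Gamma}{K_1},\ \max_{\omega\text{ a state}}|\Phi(\omega)|^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\bar p=\E p_j$ and $H_{\alpha x}=\sqrt{\bar p(x)}\,\Lambda_x^*(G_\alpha)$. The Kadison--Schwarz inequality $\Lambda_x^*(G)^2\leq\Lambda_x^*(G^2)$ gives $\sum_{\alpha,x}H_{\alpha x}^2\leq\Gamma\one$. Take $y$ from Lemma \ref{gauss} and put $u(x)=\Phi\Lambda_x(\rho_i-\E[\rho_i|y])$. Then $\E\sum_x\bar p(x)|u(x)|^2\leq2a\Gamma/K_1$. Being an average of variances, this quantity is also at most $\max_\omega|\Phi(\omega)|^2$.

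Next observe $K_2$ independent samples from $p_j$. They and $j$ are independent of $(i,y)$. By \eqref{bilinear}, for fixed $(i,y)$ the new $\Phi(\Delta)$ is the error of the posterior mean as an estimate of $\sum_xp_j(x)u(x)$. Its mean square is at most that of the error of the sample mean of $u$, which is at most $\sum_x\bar p(x)|u(x)|^2/K_2$.
\end{proof}

\begin{lemma}[Exhaustion lemma]\label{exhaust}
For one sender let $\Gamma=\min(|A|,|B|)^n$ and $K_2=1$. For two senders let $\Gamma=D$. Any history can be extended, at cost at most $n^2K_1$ for $i$ and, if present, $n^3K_2\ln|\alx|$ for $j$, to a history $h$ with
\[
\E\acc(\nu^h)\leq\sqrt{\frac{2a\Gamma}{K_1K_2}}+\frac{1+3\sqrt{2\ell}}n.
\]
\end{lemma}

\begin{proof}
Call the given history $h_0$. In round $t=1,\dots,n^2$, choose a POVM $E$ that attains $\acc(\nu^{h_{t-1}})$ to within $1/n$. We take it from a fixed countable dense family, so that the choice is measurable. Put $\mu_z=\tr(E_z)/D$ and $G_z=E_z/\sqrt{\mu_z}$, omitting terms with $\mu_z=0$. Since $E_z^2\leq\tr(E_z)E_z$, we have $\sum_zG_z^2\leq D\one$, and so also $\sum_z\Lambda^*(G_z)^2\leq D\one$ for one sender. For one sender with $|A|<|B|$, use $\mu_z=\tr\Lambda^*(E_z)/|A|^n$ instead, which gives $\sum_z\Lambda^*(G_z)^2\leq|A|^n\one$. In all cases $\mu$ is a distribution, so $\|\Delta\|_E^2\leq\sum_z(\tr G_z\Delta)^2$.

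Lemma \ref{gauss} or Lemma \ref{both} extends $h_{t-1}$ to a history $h_t$ whose operator $\Delta^{(t)}$ satisfies $\E\|\Delta^{(t)}\|_E\leq\sqrt{2a\Gamma/(K_1K_2)}$. Hence
\begin{equation}\label{round}
\E\acc(\nu^{h_{t-1}})\leq\frac1n+\sqrt{\frac{2a\Gamma}{K_1K_2}}+\E\|\Delta^{(t)}-\Delta^{(t-1)}\|_1.
\end{equation}
The dependence of $\Delta^{(t)}$ on $t$ comes from at most three martingales of states, namely the conditional expectations of the output given $h_t$, given $(i,h_t)$, and given $(j,h_t)$. For any such martingale $\xi_t$, the mean relative entropy of $\xi_t$ to $\xi_{t-1}$ equals $\E S(\xi_{t-1})-\E S(\xi_t)$. Pinsker's inequality then gives $\sum_t\E\|\xi_t-\xi_{t-1}\|_1^2\leq2\ln D$. So the last term of \eqref{round} is at most $3\sqrt{2\ell}/n$ on average over $t$. Take $h=h_{t-1}$ for the best $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}(a)]
Let $(R_1,R_2)$ be achievable with $\gamma>0$, and assume $R_1+R_2>\log|B|$. Take $\delta>0$ with $2\delta<\min(R_1,R_2)$ and $R_1+R_2-4\delta>\log|B|$. Consider codes of rates at least $R_s-\delta$, and let $K_s=\lceil2^{n(R_s-2\delta)}\rceil$ for $s=1,2$.

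Let $(G_\alpha)$ be $\sqrt D$ times an orthonormal basis of the Hermitian operators on $B^{\otimes n}$. Then $\sum_\alpha G_\alpha^2=D^2\one$ and $|\Phi(\Delta)|^2=D\tr\Delta^2$. Lemma \ref{both} gives a history with
\[
\E D\tr\Delta^2\leq\min\Bigl\{\frac{2aD^2}{K_1K_2},\ \frac D{K_2}\Bigr\}.
\]
Extend it by Lemma \ref{exhaust}. The last bound persists, $\E\acc\to0$, and $\E\col\to0$ by \eqref{fano}. Apply Lemma \ref{sampling} to each posterior, with $\tau=\one/D$ and $\tilde\Delta=\Delta$, and average. We find
\[
2\gamma-o(1)\leq9\sqrt{\frac\ell k\min\Bigl\{\frac{2aD^2}{K_1K_2},\ \frac D{K_2}\Bigr\}}.
\]
So $R_1+R_2-4\delta+\kappa\leq2\log|B|$ and $R_2-2\delta+\kappa\leq\log|B|$. Let $\delta\to0$.
\end{proof}

For a noisy channel we replace $D^2$ by the constant of Lemma \ref{qrst}.

\begin{lemma}\label{ce}
Let $\Lambda',\tau,c$ be as in Lemma \ref{qrst}. In an eigenbasis of $\tau$, with eigenvalues $\tau_u$, define $\|Y\|_*^2\coloneqq\sum_{u,v}|Y_{uv}|^2/\max(\tau_u,\tau_v)$. Then
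\begin{equation}\label{dual}
|\tr(PY)|\leq\|Y\|_*\sqrt{2\tr(P\tau)}\qquad\text{for }0\leq P\leq\one.
\end{equation}
Moreover, for each $K>0$ there is an observation of cost at most $K$ after which $\E\|\Lambda'(\rho_i-\rho_\cdot)\|_*^2\leq2ac/K$.
\end{lemma}

\begin{proof}
The first claim follows from the Cauchy--Schwarz inequality, as $\sum_{u,v}|P_{uv}|^2(\tau_u+\tau_v)=2\tr(P^2\tau)$.

For the second, let $J_{uv}=\Lambda'^*(\kb uv)$, so that $J_{uv}^\dagger=J_{vu}$. Let the $H_\alpha$ be the real and imaginary parts of all the operators $J_{uv}/\sqrt{\max(\tau_u,\tau_v)}$. Then $\sum_\alpha(\tr H_\alpha Y)^2=\|\Lambda'(Y)\|_*^2$ for Hermitian $Y$, and
\[
\sum_\alpha H_\alpha^2=\sum_{u,v}\frac{J_{uv}J_{vu}}{\max(\tau_u,\tau_v)}\leq\sum_{u,v}\frac{J_{uv}J_{vu}}{\tau_v}.
\]
By Lemma \ref{qrst}, the Choi matrix $J=\sum_{u,v}\kb uv\otimes J_{uv}$ satisfies $0\leq J\leq c\,\tau\otimes\one$. Hence $J(\tau^{-1}\otimes\one)J\leq cJ$. Tracing out the first factor bounds the last sum by $c\Lambda'^*(\one)=c\one$. Now use Lemma \ref{gauss}.
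\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}(a)]
Suppose an achievable $R$ exceeds the stated bound by more than $3\delta>0$. Consider codes of rate at least $R-\delta$, and put $K=\lceil2^{n(R-2\delta)}\rceil$ and $\epsilon=\gamma/10$. Make the observation of Lemma \ref{ce} and extend it by Lemma \ref{exhaust} with $K_1=K$. Write $\omega_i'=\Lambda'(\rho_i)$ and $x_i=\|\omega_i'-\omega_\cdot'\|_*$. We then have
\[
\E\acc\to0,\qquad\E\col\to0,\qquad\E x_i^2\leq V_0\coloneqq2ac/K,\qquad\ell V_0/k\to0.
\]

If $\kappa=0$, then $V_0\to0$. By \eqref{dual}, the identifier of the single query $i$ satisfies $\gamma-\nu^h(i)\leq\tr(I_i\Delta)\leq2\epsilon+\sqrt2x_i$. Averaging gives $\gamma\leq2\epsilon+o(1)$, a contradiction.

If $\kappa>0$, put $L=2+V_0/\epsilon^2$, so that $\ell L/k\to0$. For each history let $\theta=(\tau+\omega_\cdot')/2$. With $P$ the projector onto the positive part of $\omega_i'-L\theta$, \eqref{dual} gives
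\[
\tr(\omega_i'-L\theta)_+\leq\tr P(\omega_i'-\omega_\cdot')-\tfrac L2\tr(P\tau)\leq x_i\sqrt{2\tr(P\tau)}-\tfrac L2\tr(P\tau)\leq x_i^2/L.
\]
Lemma \ref{dr} provides $0\leq\tilde\omega_i\leq L\theta$ with $\tr\tilde\omega_i\leq1$ and $\E\|\omega_i'-\tilde\omega_i\|_1\leq\sqrt{8V_0/L}\leq3\epsilon$. Put $\tilde\Delta=\tilde\omega_i-\omega_\cdot'$. Then $\E\|\Delta-\tilde\Delta\|_1\leq5\epsilon$, and since $\omega'_\cdot\leq2\theta$,
\[
\tr(\tilde\Delta\theta^{-1}\tilde\Delta)\leq2\tr(\tilde\omega_i\theta^{-1}\tilde\omega_i)+2\tr(\omega_\cdot'\theta^{-1}\omega_\cdot')\leq2L+4.
\]
Apply Lemma \ref{sampling} to each posterior with the state $\theta$, and average. This gives $2\gamma\leq10\epsilon+o(1)=\gamma+o(1)$, again a contradiction.
\end{proof}

\section{Equality of Capacities}

It remains to compare exponentially many queries with all queries. For this we pass to a large subcode on which no identifier accepts unusually many messages. The argument is the mistake bound for online learning of quantum states \cite{ACHKN}, used in the manner of the good sets of Malliaris and Shelah \cite{MS}.

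\begin{lemma}[Stable subcode]\label{stable}
Let $\omega_1,\dots,\omega_N$ be states in dimension $D$. Let $\epsilon>0$, $T=\lfloor2\ln D/\epsilon^2\rfloor$ and $K=\ln N/(T+1)$. There are a set $\mathcal{U}\subseteq[N]$ with $|\mathcal{U}|\geq e^K$ and a state $\xi$ such that, for every $0\leq P\leq\one$, at most $e^{-K}|\mathcal{U}|$ elements $i\in\mathcal{U}$ satisfy $\tr P(\omega_i-\xi)>\epsilon$.
\end{lemma}

\begin{proof}
Start with $\mathcal{U}=[N]$ and $\xi=\one/D$. If some $P$ violates the claim, keep only the $i$ with $\tr P(\omega_i-\xi)>\epsilon$, and replace $\xi$ by the state proportional to $\exp(\ln\xi+\epsilon P)$. The Golden--Thompson inequality and Hoeffding's lemma give
\[
\ln\tr\exp(\ln\xi+\epsilon P)\leq\epsilon\tr(P\xi)+\epsilon^2/8.
\]
So the relative entropy of each remaining $\omega_i$ to $\xi$ drops by at least $\epsilon^2/2$ nats. It starts at no more than $\ln D$. There are thus at most $T$ steps, and at least $Ne^{-KT}=e^K$ messages remain.
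\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}(c)]
Clearly $\cs(W)\leq\ck(W)$. For the other direction, take codes of positive rate with errors $\lambda_1=\lambda_2=\epsilon$, for a small fixed $\epsilon$. Let $\mathcal{U},\xi,K$ be as in Lemma \ref{stable}, and let $\nu$ be uniform on $\mathcal{U}$. Note that $K\to\infty$.

Since $D\,\E\tr\Delta^2\leq D$, we may use Lemma \ref{sampling} with $\tau=\one/D$, $\tilde\Delta=\Delta$ and $V=D$. As $D\ell/k\to0$, for large $n$ there is a single POVM $E$ with $\frac12\E\|\Delta\|_E\geq1-3\epsilon$. By Markov's inequality, at least half of the $i\in\mathcal{U}$ satisfy $\frac12\|\omega_i-\omega_\cdot\|_E\geq1-6\epsilon$. For each such $i$ there is a sum $I_i$ of elements of $E$ with
\[
\tr(I_i\omega_i)\geq1-6\epsilon,\qquad\tr(I_i\omega_\cdot)\leq6\epsilon.
\]
Lemma \ref{stable} with $P=\one-I_i$ gives $\tr(I_i\xi)\leq6\epsilon+\epsilon+e^{-K}\leq8\epsilon$. With $P=I_i$ it then shows that at most $e^{-K}|\mathcal{U}|$ messages $i'\in\mathcal{U}$ have $\tr(I_i\omega_{i'})>9\epsilon$.

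Join two of the selected messages if this inequality holds for them in either order. The resulting graph has at least $|\mathcal{U}|/2$ vertices and average degree at most $2e^{-K}|\mathcal{U}|$. By Tur\'an's theorem it has an independent set of size at least $e^K/6$. This set is a simultaneous ID-code, with the single POVM $E$ and errors $(6\epsilon,9\epsilon)$. Since $T=O(n)$, the loss in $\log\log N$ is $O(\log n)$. As $\epsilon$ can be arbitrarily small, $\ck(W)\leq\cs(W)$.
\end{proof}

We can now collect the results.

\begin{proof}[Proof of Theorem \ref{main1}(b) and Corollary \ref{cor}]
Let $\sigma$ attain $C_E(W)$. If $C_E(W)-\kappa>\log|A|$, then $I_c(\sigma)\geq C_E(W)-\log|A|>\kappa$. Theorem \ref{ach1} gives $\ck(W)\geq C_E(W)-\kappa$, and part (a) gives the reverse inequality. In the remaining case of the corollary, $C_E(W)-\kappa\leq\log|A|$ and
\[
\log|A|=C(W)\leq\cs(W)\leq\ck(W)\leq\log|A|,
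\]
where the first inequality is L\"ober's coding theorem \cite{Loeber} and the last is part (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}(b)]
Theorem \ref{ach2} gives $\mathcal{R}_\kappa(d)\subseteq\ck(W)$. Since $\mathcal{R}_\kappa(d)$ is closed, part (a) gives $\ck(W)\subseteq\mathcal{R}_\kappa(d)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACHKN} S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak, ``Online learning of quantum states'', NeurIPS, 2018.
\bibitem{Ahl} R. Ahlswede, ``General theory of information transfer: updated'', Discrete Appl. Math. 156, 2008.
\bibitem{AD} R. Ahlswede, G. Dueck, ``Identification via channels'', IEEE Trans. Inf. Theory 35, 1989.
\bibitem{AW} R. Ahlswede, A. Winter, ``Strong converse for identification via quantum channels'', IEEE Trans. Inf. Theory 48, 2002.
\bibitem{APW} T. A. Atif, S. S. Pradhan, A. Winter, ``Quantum soft-covering lemma with applications to rate-distortion coding, resolvability and identification via quantum channels'', Int. J. Quantum Inf. 22, 2024.
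\bibitem{BDHSW} C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, A. Winter, ``The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels'', IEEE Trans. Inf. Theory 60, 2014.
\bibitem{BCR} M. Berta, M. Christandl, R. Renner, ``The quantum reverse Shannon theorem based on one-shot information theory'', Commun. Math. Phys. 306, 2011.
\bibitem{BD} H. Boche, S. Diadamo, ``The simultaneous identification capacity of the classical-quantum multiple access channel'', arXiv:1812.03305.
\bibitem{BH} F. G. S. L. Brand\~ao, A. W. Harrow, ``Quantum de Finetti theorems under local measurements with applications'', Commun. Math. Phys. 353, 2017.
\bibitem{DR} N. Datta, R. Renner, ``Smooth entropies and the quantum information spectrum'', IEEE Trans. Inf. Theory 55, 2009.
\bibitem{EM} A. El Alaoui, A. Montanari, ``An information-theoretic view of stochastic localization'', IEEE Trans. Inf. Theory 68, 2022.
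\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels'', IEEE Trans. Inf. Theory 51, 2005.
\bibitem{HV} T. S. Han, S. Verd\'u, ``Approximation theory of output statistics'', IEEE Trans. Inf. Theory 39, 1993.
\bibitem{HLW} P. Hayden, D. Leung, A. Winter, ``Aspects of generic entanglement'', Commun. Math. Phys. 265, 2006.
\bibitem{HW} P. Hayden, A. Winter, ``Weak decoupling duality and quantum identification'', IEEE Trans. Inf. Theory 58, 2012.
\bibitem{LT} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{Loeber} P. L\"ober, \emph{Quantum Channels and Simultaneous ID Coding}, PhD thesis, Universit\"at Bielefeld, 1999.
\bibitem{Singh1} S. Singh, ``Gaussian mean width strong converse bound on the classical identification capacity of quantum channels'', arXiv:2606.05032.
\bibitem{Singh2} S. Singh, ``The entanglement-assisted transmission capacity is a strong converse bound for identification'', arXiv:2608.11000.
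\bibitem{Tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities'', Found. Trends Mach. Learn. 8, 2015.
\bibitem{Wilde} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed., Cambridge University Press, 2017.
\bibitem{Winter} A. Winter, ``Quantum and classical message identification via quantum channels'', arXiv:quant-ph/0401060.
\bibitem{YBD} L. Ye, B. Bergh, N. Datta, ``Strong converse bounds on the classical identification capacity of the qubit depolarizing channel'', arXiv:2603.29987.
\end{thebibliography}

\end{document}
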